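# Sharp Certificates for the Local Optimum of EM over Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

EM for a Gaussian mixture is usually restarted many times, and a run can be abandoned once its final likelihood is known to be too low. Zhang, Dai and Tung showed that a run cannot leave a region whose boundary has lower likelihood than the current configuration. We prove trapping under a strictly weaker condition, which needs no likelihood barrier. We then show that, on every data set, EM with free weights, means and covariances is dominated by a scalar recursion computed from one iteration. The resulting bound on all future likelihoods is asymptotically attained for every shape of the recursion, and it can beat every likelihood barrier by an unbounded factor. Each run that converges to a nondegenerate local maximum is certified after finitely many iterations, and its remaining gain is enclosed with relative error tending to zero. For such runs on i.i.d. data, a sampled version certifies the final likelihood at a cost per restart independent of the data size.

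## 1. Introduction

Gaussian mixtures are most often fitted by the EM algorithm (Dempster et al., 1977). The outcome depends on the starting point, so it is customary to run EM many times and keep the best result. Most of the work then goes into runs that are thrown away.

Zhang et al. (2008) proposed to stop these runs early by bounding their final likelihood from above. They call a region around the current configuration *maximal* if every boundary configuration has lower likelihood, and their main theorem confines the run to any such region. This leaves two difficulties. A run may be trapped although no likelihood barrier is nearby. Also, the boundary condition must be verified, and the test proposed for this purpose is not valid (Section 2.3).

In this paper we address both difficulties for unmodified EM with full covariance matrices.

- **A weaker trapping condition.** A boundary configuration may have high likelihood, provided the E-step cannot produce its moments (Theorem 1).
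- **A computable bound.** A scalar recursion bounds the distance and the likelihood of every future iterate. It needs no concavity, separation or distributional assumption (Theorem 2).
- **A two-sided estimate.** There are computable numbers $\gamma,\kappa$ with the following property. If $\gamma>0$ and one iteration gains $\delta<\gamma^4/(12\kappa^2)$, the run converges to a nondegenerate local maximum and gains at most $3\delta/\gamma$ in total. Every run with such a limit eventually passes this test (Theorem 3).
- **Certification by sampling.** The final likelihood can be certified without performing any EM iteration on the full data (Theorem 4).
- **Optimality.** The scalar bound is asymptotically attained, and the threshold $\gamma^4/\kappa^2$ is optimal up to an absolute constant (Theorem 5 and its corollaries).

Section 2 describes the model and earlier work. Section 3 proves the trapping property, and Section 4 makes it computable. Section 5 gives the algorithms, Section 6 constructs data on which the bounds are attained, and Section 7 concludes.

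## 2. Model and Related Works

### 2.1. Gaussian Mixture Model

The data $x_1,\dots,x_n\in\mathbb R^d$ may contain repetitions but do not lie in a hyperplane. A *configuration* consists of $k\ge2$ positive weights $\pi_j$ summing to one and Gaussian densities $\mathcal N_j$ with means $\mu_j$ and covariances $\Sigma_j\succ0$. We identify it with the tuple $q$ of quadratic polynomials $q_j=\ln(\pi_j\mathcal N_j)$.

Let $V$ be the space of $k$-tuples of polynomials of degree at most two. Let $\Omega\subset V$ be the open convex set of tuples with negative definite quadratic parts. Define

$$A(p)=\sum_j\int e^{p_j(x)}dx,\qquad B(p)=\frac1n\sum_i\ln\sum_je^{p_j(x_i)},\qquad f=B-A+1 .$$

Both $A$ and $B$ are convex, and $A$ is finite exactly on $\Omega$. Configurations are the points with $A=1$, and there $f$ equals the average log likelihood $\ell$. Adding a constant $s$ to every entry of a configuration gives

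$$f(q+s)=\ell(q)+s-e^s+1\le \ell(q). \tag{1}$$

Thus normalizing the weights never decreases $f$. Also, $f$ and $\ell$ have the same *nondegenerate local maxima*, meaning stationary points with negative definite Hessian.

### 2.2. EM Algorithm

The posteriors are $\tau_{ij}(p)=e^{p_j(x_i)}/\sum_le^{p_l(x_i)}$, and

$$A'(p)[u]=\sum_j\int u_je^{p_j},\qquad B'(p)[u]=\frac1n\sum_{i,j}\tau_{ij}(p)\,u_j(x_i).$$

An EM iteration $p\mapsto p^+$ matches the moments of order at most two of each component, that is,

$$A'(p^+)=B'(p). \tag{2}$$

The map $A'$ is a diffeomorphism from $\Omega$ onto the convex set of functionals whose $k$ moment matrices are positive definite. This set contains $B'(p)$, so $p^+$ is always a well-defined configuration.

We write $q=q^0$ for the current configuration, $q^t$ for the later iterates, and $\ell_\infty=\lim_t\ell(q^t)\le\infty$. Arithmetic is exact throughout.

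Let $E_j$ denote expectation under $\mathcal N_j$. We equip $V$ with the norm

$$\|u\|^2=A''(q)[u,u]=\sum_j\pi_jE_ju_j^2 ,$$

and use its inner product to identify functionals with vectors and Hessians with operators. An orthonormal basis is given by the normalized Hermite polynomials in $\Sigma_j^{-1/2}(x-\mu_j)$, divided by $\sqrt{\pi_j}$. In this basis, the functional $u\mapsto u_j(x)$ has squared norm

$$K_j(x)=\frac{d+2+\big((x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)\big)^2}{2\pi_j}.$$

By (2), $f'(q)=A'(q^1)-A'(q)$, so one EM iteration also yields the gradient. Table 1 lists the quantities attached to $q$.

*Table 1: Notation at the current configuration*

| Notation | Description |
|---|---|
| $\tau_{ij}$ | the posterior $\tau_{ij}(q)$ |
| $g,\ \lambda$ | the gradient $f'(q)$ and its norm |
| $\delta$ | the one-step gain $\ell(q^1)-\ell(q)$ |
| $e_{ijl}$ | the functional $u\mapsto u_j(x_i)-u_l(x_i)$, for $j\ne l$ |
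| $a_{ijl}$ | its norm, $(K_j(x_i)+K_l(x_i))^{1/2}$ |
| $a$ | $\max a_{ijl}$ |
| $c$ | $8/\sqrt{\pi_{\min}}$ |
| $\varphi(s)$ | $(1-e^{-cs})/c$ |
| $M$ | $B''(q)$, the missing-information operator |
| $\gamma$ | one minus the largest eigenvalue of $M$ |

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): under a Gaussian measure, a polynomial $\psi$ of degree at most $D$ satisfies $\|\psi\|_{L^m}\le(m-1)^{D/2}\|\psi\|_{L^2}$ for $m\ge2$.

### 2.3. Earlier Estimates of the Final Likelihood

The closest result is Theorem 1 of Zhang et al. (2008), whose proof shows that a run stays in any maximal region. Jacobson and Fessler (2007) prove a related capture property for majorize-minimize algorithms. Both require a barrier in the objective.

Theorems 3 and 4 of Zhang et al. give a computable test with a parameter $\Delta$, but they cannot both hold. To see this, replicate every observation $m$ times. The iterates and the logarithmic ratio in their test are unchanged, while the subtracted term $n\pi_{\min}\Delta^2/6$ grows with $m$. The test therefore passes for any fixed $\Delta$ once $m$ is large. Their bound would then give $\ell_\infty-\ell(q)\le\Delta^2/6$ for every $\Delta\in(0,1)$, which is false unless $q$ is a fixed point.

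General convergence theory (Wu, 1983; Kunstner et al., 2021) gives stationarity, and local rates once the run is assumed to be near an optimum. Statistical analyses (Balakrishnan et al., 2017; Zhao et al., 2020) describe a basin around the unknown true parameter. Aitken extrapolation (Böhning et al., 1994) estimates $\ell_\infty$ without a guarantee. Mezuman and Weiss (2016) and Polyanskiy and Sellke (2025) give certificates concerning global optima, which do not distinguish one run from another. We know of no earlier valid, efficiently computable bound on the limit of a given run in the full model.

Several of our tools are borrowed. Interpolating between iterates is the idea of Zhang et al., as is bracketing the posteriors over a region. Scalar majorants come from Kantorovich's analysis of Newton's method (Ortega, 1968). The form (2) is classical and is developed by Kunstner et al. Exponential comparison of Hessians follows Bach (2010), and certifying fourth moments through hypercontractivity appears in Barak et al. (2012). Domingos and Hulten (2001) propagate sampling errors through finitely many EM iterations.

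## 3. Local Trapping Property

Let $R$ be a set of configurations containing $q$, with boundary taken in the space of configurations. Define

$$\mathcal C(R)=\operatorname{conv}\Big(\{A'(q)\}\cup\{B'(p):p\in R,\ \ell(p)\ge\ell(q)\}\Big).$$

This section proves the following theorem.

**Theorem 1.** *Suppose every boundary configuration $p$ of $R$ satisfies $\ell(p)<\ell(q)$ or $A'(p)\notin\mathcal C(R)$. Then all iterates lie in $R$.*

Maximal regions are those that use the first alternative everywhere. To exploit the second, we join consecutive iterates by a straight line in moment space:

$$A'(p(s))=(1-s)A'(q^t)+sB'(q^t),\qquad 0\le s\le1 .$$

Both endpoints have total mass one, so $p(s)$ is a path of configurations from $q^t$ to $q^{t+1}$.

**Lemma 1.** *For every $s\in[0,1]$, $\ell(p(s))\ge\ell(q^t)$.*

*Proof.* By convexity of $B$,

$$f(p(s))-f(q^t)\ge Q(s):=B'(q^t)[p(s)-q^t]-A(p(s))+A(q^t).$$

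We have $Q(0)=0$ and $A''(p(s))\dot p=B'(q^t)-A'(q^t)$. Hence $Q'(s)=(1-s)A''(p(s))[\dot p,\dot p]\ge0$. □

**Proof for Theorem 1.** Assume inductively that $q^t\in R$, $\ell(q^t)\ge\ell(q)$ and $A'(q^t)\in\mathcal C(R)$. Then $B'(q^t)\in\mathcal C(R)$, so $A'(p(s))\in\mathcal C(R)$ for all $s$. Lemma 1 gives $\ell(p(s))\ge\ell(q)$. Thus the path never meets the boundary of $R$, and its endpoint $q^{t+1}$ satisfies the induction hypothesis. □

## 4. Computable Trapping Region

### 4.1. A Scalar Recursion

A *modulus* is a continuous nondecreasing function $\beta$ with $\beta(0)=0$ such that $\|B'(q+u)-B'(q)\|\le\beta(\|u\|)$ for all $u\in V$. Lemma 3 gives two explicit choices. Put

$$h(s)=\lambda+\beta(s)-\varphi(s),\qquad H(r)=\int_0^rh(s)\,ds,$$

and define

$$r_0=0,\qquad \varphi(r_{t+1})=\lambda+\beta(r_t).$$

If the right side reaches $1/c$, all later radii are infinite.

**Theorem 2.** *For every data set, configuration and modulus, and every $t$ with $r_t<\infty$,*

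$$\|q^t-q\|\le r_t,\qquad \ell(q^t)-\ell(q)\le H(r_t).$$

*If $h(r)\le0$ for some $r$, then $h$ has a smallest zero $r_*\le r$. The whole run then stays within distance $r_*$ of $q$, and*

$$\ell_\infty-\ell(q)\le H(r_*)\le r^2/2 .$$

The first part applies at saddles and on plateaus as well, where it bounds what a run can gain within a given iteration budget. The proof rests on the following control of the M-step, whose constant does not depend on $d$.

**Lemma 2.** *If $q+u\in\Omega$, then $A''(q+u)\succeq e^{-c\|u\|}I$ and $\|A'(q+u)-A'(q)\|\ge\varphi(\|u\|)$. If $c\|u\|<1$, then $q+u\in\Omega$ and*

$$A(q+u)-A(q)-A'(q)[u]\le\frac{\|u\|^2}{2(1-c\|u\|)}. \tag{3}$$

*Proof.* Regard $u$ as the random variable $u_J(X)$, where $J\sim\pi$ and $X\sim\mathcal N_J$. Then $A(q+u)=Ee^u$. Since $E_ju_j^2\le\|u\|^2/\pi_{\min}$, hypercontractivity gives

$$E|u|^m\le(m-1)^m\pi_{\min}^{1-m/2}\|u\|^m\qquad(m\ge2). \tag{4}$$

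In particular $E|u|^3\le c\|u\|^3$. For $\|v\|=1$, apply Jensen's inequality with probability weight $v^2$, and then Hölder's inequality:

$$A''(q+u)[v,v]=E[v^2e^u]\ge\exp E[v^2u]\ge e^{-c\|u\|}.$$

Integrating along the segment gives $\langle A'(q+u)-A'(q),u\rangle\ge\|u\|\varphi(\|u\|)$, which proves the second claim.

The sequence $(m-1)^m/m!$ equals $1/2$ at $m=2$, and its successive ratios are at most $(m/(m-1))^m\le4$. Summing the exponential series with (4) proves (3), including the finiteness of $A(q+u)$. □

**Proof for Theorem 2.** By (2) and Lemma 2, every $p\in\Omega$ satisfies

$$\varphi(\|p^+-q\|)\le\|B'(p)-A'(q)\|\le\lambda+\|B'(p)-B'(q)\|. \tag{5}$$

Induction gives $\|q^t-q\|\le r_t$.

For a unit vector $v$ with $q+sv\in\Omega$, Lemma 2 also gives

$$\frac{d}{ds}f(q+sv)\le\lambda+\|B'(q+sv)-B'(q)\|-\varphi(s)\le h(s). \tag{6}$$

Hence $\ell(q^t)-\ell(q)\le H(\|q^t-q\|)$. The radii are nondecreasing, because the recursion is monotone and $r_1\ge r_0$. On $[r_t,r_{t+1}]$ we have $\varphi(s)\le\lambda+\beta(r_t)\le\lambda+\beta(s)$, so $h\ge0$ there. Thus $H$ is nondecreasing up to each finite $r_t$, which proves the first part.

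Since $h(0)\ge0$, the condition $h(r)\le0$ gives a smallest zero $r_*\le r$. Induction gives $r_t\le r_*$. On $[0,r_*]$ we have $0\le h(s)\le\varphi(r_*)-\varphi(s)\le r_*-s$, and the second part follows. □

When $h(r)<0$, the configurations within distance $r$ of $q$ satisfy the second alternative of Theorem 1. Indeed, $\mathcal C(R)$ lies within $\lambda+\beta(r)$ of $A'(q)$, whereas the moments of boundary points are at distance at least $\varphi(r)$.

To obtain explicit moduli, define

$$U_{ij}(s)=\frac{\tau_{ij}}{\tau_{ij}+\sum_{l\ne j}\tau_{il}e^{-sa_{ijl}}},$$

$$M(s)=\frac1n\sum_i\sum_{j<l}\min\{\tfrac14,\,U_{ij}(s)U_{il}(s)\}\;e_{ijl}e_{ijl}^T .$$

Let $\rho(s)$ be the largest eigenvalue of $M(s)$, and let $j(i)$ maximize $\tau_{ij}$.

**Lemma 3.** *We have $M(0)=M$, and $0\preceq B''(q+u)\preceq M(s)$ whenever $\|u\|\le s$. Both of the following are moduli:*

$$\beta_1(s)=\frac1n\sum_i\sum_{l\ne j(i)}a_{i\,l\,j(i)}\max\{U_{il}(s)-\tau_{il},\ \tau_{il}-U_{il}(-s)\},$$

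$$\beta_2(s)=\int_0^s\rho(y)\,dy .$$

*Proof.* We have

$$\tau_{ij}(q+u)=\frac{\tau_{ij}}{\tau_{ij}+\sum_{l\ne j}\tau_{il}e^{-\langle e_{ijl},u\rangle}}.$$

Therefore, for $\|u\|\le s$,

$$e^{-as}\tau_{ij}\le U_{ij}(-s)\le\tau_{ij}(q+u)\le U_{ij}(s)\le e^{as}\tau_{ij}. \tag{7}$$

Since posteriors sum to one,

$$B'(q+u)-B'(q)=\frac1n\sum_i\sum_{l\ne j(i)}\big(\tau_{il}(q+u)-\tau_{il}\big)\,e_{i\,l\,j(i)}.$$

This gives $\beta_1$. The pairwise formula for a variance gives

$$B''(p)=\frac1n\sum_i\sum_{j<l}\tau_{ij}(p)\tau_{il}(p)\,e_{ijl}e_{ijl}^T. \tag{8}$$

The claims about $M(s)$ follow from (7) and (8), and integration gives $\beta_2$. □

### 4.2. A Two-Sided Estimate

Since $f''(q)=M-I$, the Hessian at $q$ is negative definite exactly when $\gamma>0$. To measure how fast it can change, set

$$\chi=\max_j\ \sup\Big\{\frac1n\sum_i\psi(x_i):\ \deg\psi\le8,\ E_j\psi^2\le1\Big\},$$

$$b=\min\{2a,\ 343\,\chi^{3/4}\pi_{\min}^{-3/2}\},\qquad\kappa=b+c .$$

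Each supremum is the Euclidean norm of the sample means of the orthonormal Hermite polynomials of degree at most eight, so it is computable in polynomial time. All results also hold with the cheaper choice $b=2a$.

**Theorem 3.** *Suppose $\gamma>0$, and put $\alpha=2\kappa\lambda/\gamma^2$ and $\Gamma=\frac12\langle g,(I-M)^{-1}g\rangle$.*

*(a) If $\delta<\gamma^4/(12\kappa^2)$, then $\alpha<1$.*

*(b) If $\alpha<1$, the run converges geometrically to a nondegenerate local maximum within distance $2\lambda/\gamma$ of $q$, and*

$$(1-\alpha)\,\Gamma\ \le\ \ell_\infty-\ell(q)\ \le\ \frac{\Gamma}{1-\alpha/3}\ \le\ \frac{3\delta}{\gamma}.$$

*Conversely, along every run that converges to a nondegenerate local maximum, eventually $\gamma>0$, and $\alpha\to0$.*

Thus a run converges to a nondegenerate local maximum if and only if it passes the test at some iteration. Part (a) also limits the delay. Among the iterations with $\gamma\ge\gamma_0$ and $\kappa\le\kappa_0$, at most $12\kappa_0^2(\ell_\infty-\ell(q))/\gamma_0^4$ fail the test.

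**Lemma 4.** *If $b\|u\|\le\gamma$, then $\|B''(q+u)-M\|\le b\|u\|$.*

*Proof.* Let $s=\|u\|$. By (7) and (8), $e^{-2as}M\preceq B''(q+u)\preceq e^{2as}M$. If $2as\le\gamma$, the norm in question is at most

$$(1-\gamma)(e^{2as}-1)\le2as\,(1-\gamma)e^{\gamma}\le2as .$$

For the other value of $b$, write $|u(x)|$ for the Euclidean norm of $(u_j(x))_j$. Hypercontractivity gives

$$\frac1n\sum_iu_j(x_i)^4\le\chi(E_ju_j^8)^{1/2}\le7^4\chi(E_ju_j^2)^2 .$$

By Minkowski's inequality,

$$\Big(\frac1n\sum_i|u(x_i)|^4\Big)^{1/4}\le7\chi^{1/4}\pi_{\min}^{-1/2}\|u\|.$$

At any $p$, the derivative $B'''(p)[u,v,v]$ is an average over $i$ of mixed third central moments under the posteriors of $x_i$. The entries of $u(x_i)$ have range at most $\sqrt2|u(x_i)|$, and those of $v(x_i)$ have variance at most $|v(x_i)|^2/2$. Each moment is therefore at most $|u(x_i)||v(x_i)|^2$ in absolute value. Hölder's inequality gives

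$$|B'''(p)[u,v,v]|\le343\chi^{3/4}\pi_{\min}^{-3/2}\|u\|\|v\|^2,$$

and integration completes the proof. □

**Lemma 5.** *Let $0<r<1/c$. Suppose every $p$ in the closed ball of radius $r$ about $q$ satisfies*

$$\lambda+\|B'(p)-B'(q)\|\le\varphi(r),\qquad\|B''(p)\|<e^{-cr}.$$

*Then $f$ has a unique maximizer $q^*$ on the ball, and $q^*$ is a nondegenerate local maximum. Every run entering the ball converges geometrically to $q^*$, and $0\le\ell(q^*)-\ell(q)\le r^2/2$.*

*Proof.* The ball lies in $\Omega$ by Lemma 2, and EM maps it into itself by (5). Let $\bar\rho<e^{-cr}$ be the maximum of $\|B''\|$ on it. For $p,\tilde p$ in the ball, Lemma 2 and (2) give

$$e^{-cr}\|p^+-\tilde p^+\|\le\|B'(p)-B'(\tilde p)\|\le\bar\rho\,\|p-\tilde p\|.$$

So EM is a contraction. Its fixed point is a configuration and is stationary for $f$. It is the unique maximizer because $f''\prec0$ on the ball. By (6), the radial derivative of $f$ at distance $s$ is at most $\varphi(r)-\varphi(s)\le r-s$, which gives the last bound. □

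**Proof for Theorem 3.** The iterate $q^1$ maximizes the minorant of $f$ obtained by linearizing $B$ at $q$. Evaluate this minorant at $q+g/(1+c\lambda)$ and use (3):

$$\delta\ge\frac{\lambda^2}{2(1+c\lambda)}. \tag{9}$$

The right side increases with $\lambda$. At $\lambda=\gamma^2/(2\kappa)$ it is at least $\gamma^4/(12\kappa^2)$, because then $c\lambda\le1/2$. This proves (a).

For (b), we may assume $\lambda>0$. Put $r=2\lambda/\gamma$, so that $\kappa r=\alpha\gamma<\gamma\le1$. Lemma 4 and the inequality $\varphi(r)\ge r-cr^2/2$ show that, on the ball of radius $r$,

$$\lambda+\|B'(p)-B'(q)\|-\varphi(r)\le\lambda-\gamma r+\kappa r^2/2=(\alpha-1)\lambda<0,$$

$$\|B''(p)\|\le1-\gamma+br<1-cr\le e^{-cr}.$$

Lemma 5 gives convergence and shows that $\ell_\infty$ is the maximum of $f$ on this ball.

Let $s=\|u\|\le r$ and $Z(u)=\frac12\langle u,(I-M)u\rangle\ge\gamma s^2/2$. Lemmas 2 and 4 give $f''(q+u)\preceq M-I+\kappa sI$. Hence

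$$f(q+u)-f(q)\le\langle g,u\rangle-Z(u)+\frac{\kappa s^3}6\le\langle g,u\rangle-\Big(1-\frac\alpha3\Big)Z(u)\le\frac{\Gamma}{1-\alpha/3}.$$

This is at most $3\delta/\gamma$, since $\Gamma\le\lambda^2/(2\gamma)$ and (9) gives $\lambda^2\le3\delta$.

For the lower bound take $u=(I-M)^{-1}g$. Then $s\le r/2$, $cs\le1/2$ and $Z(u)=\Gamma$. By (3) and Lemma 4,

$$f(q+u)-f(q)\ge\Gamma-bs^3/6-cs^3\ge\Gamma-\kappa s^3\ge(1-\alpha)\Gamma .$$

Finally, along a run converging to a nondegenerate local maximum, $\lambda\to0$, $\gamma$ has a positive limit, and $\kappa\le c+2a$ stays bounded. □

**Dependence on the dimension.** The moment term in $b$ makes the threshold independent of $n$ and $d$ on large samples from overlapping mixtures. Suppose the data are i.i.d. from $\mathcal P$, and a fixed Gaussian $\mathcal G$ satisfies $\|d\mathcal P/d\mathcal G\|_{L^2(\mathcal G)}\le C$. Define $\chi_{\mathcal G}$ like $\chi$, with $\mathcal G$ in place of $\mathcal N_j$.

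By Cauchy–Schwarz and hypercontractivity, each of the at most $(d+1)^8$ Hermite polynomials involved has second moment at most $3^8C$ under $\mathcal P$. With Bessel's inequality for their means, this gives

$$E\chi_{\mathcal G}^2\le C^2+3^8C(d+1)^8/n .$$

If $\|d\mathcal G/d\mathcal N_j\|_{L^2(\mathcal N_j)}\le C$ for all $j$, the same two inequalities give $E_{\mathcal G}\psi^2\le3^8C\,E_j\psi^2$ for $\deg\psi\le8$. So $\chi\le81\sqrt C\,\chi_{\mathcal G}$ simultaneously for all such configurations. For $n\ge(d+1)^8$, Markov's inequality then bounds $\kappa$ in terms of $C$, $\pi_{\min}$ and the failure probability alone.

## 5. Algorithm

### 5.1. Deterministic Pruning

Let $\ell^{\rm best}$ be the best value found by earlier runs.

**Algorithm 1: Certified Iteration** $(q,\ell^{\rm best})$

1. Compute $q^+$, $\lambda$ and all $K_j(x_i)$. If $\lambda=0$, the run has converged.
2. If $\ell(q)<\ell^{\rm best}$, set $r=\sqrt{2(\ell^{\rm best}-\ell(q))}$. While $r\ge\lambda$:
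   - if $\lambda+\min\{\beta_1(r),\,r\rho(r)\}\le\varphi(r)$, discard the run;
   - otherwise halve $r$.
3. Return $q^+$.

Since $\beta_2(r)\le r\rho(r)$, Theorem 2 shows that a discarded run has $\ell_\infty\le\ell^{\rm best}$. Evaluating $\beta_1$ costs $O(nk^2)$ per radius. Evaluating $\rho$ costs $O(nk^2d^4)$ plus one eigenvalue computation in dimension $O(kd^2)$.

Every run converging to a nondegenerate local maximum with value below $\ell^{\rm best}$ is eventually discarded. To see this, let $\gamma_*>0$ be the limit of $\gamma$. By continuity, there is a positive $\bar r\le\sqrt{2(\ell^{\rm best}-\ell_\infty)}$ such that $r\rho(r)-\varphi(r)\le-\gamma_*r/2$ for all $r\le\bar r$ at all late iterates. The halving sequence contains a radius in $[\bar r/2,\bar r]$, and this radius passes once $\lambda\le\gamma_*\bar r/4$.

### 5.2. Estimation by Sampling

Lemma 5 covers every run that enters its ball. We can therefore follow a sampled run, bound its distance from the exact run, and close the argument with a trap.

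**Theorem 4.** *Let $\varepsilon,\eta\in(0,1)$. There is a randomized procedure which, after one preprocessing pass shared by all restarts, accesses the data only through random draws. Given a start $q$, it may output an interval of length at most $\varepsilon$.*

*(a) On every data set, with probability at least $1-\eta$, any output contains $\ell_\infty$, and an output is produced if the run from $q$ converges to a nondegenerate local maximum.*

*(b) Let the data be i.i.d. from a distribution $\mathcal P$ with finite fourth moments. Suppose population EM, which replaces sample averages by expectations under $\mathcal P$, converges from $q$ to a nondegenerate local maximum. Then there is $C=C(\mathcal P,q,\varepsilon)$ such that, almost surely for all large $n$, the procedure outputs a correct interval within $C\ln(2/\eta)$ draws with probability at least $1-\eta$.*

*Proof.* **Estimates.** The preprocessing computes $\omega_i=1+|x_i|^4$, their mean $W$, and a table for drawing $i$ with probability proportional to $\omega_i$.

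At a configuration $p$, each of $\ell(p)$, $B'(p)$ and $M(s)$ is an average over $i$. Use the norm at $p$, and the Frobenius norm for $M(s)$. The $i$th term has norm at most

$$\Big|\ln\sum_je^{p_j(x_i)}\Big|+k\sum_jK_j(x_i)\le G(p)\,\omega_i,$$

where $G$ is a continuous function read off from the coefficients of $p_j$ and $K_j$. Multiplying a drawn term by $W/\omega_i$ gives an unbiased estimate of norm at most $WG(p)$.

The mean of $m$ draws has expected error at most $WG(p)/\sqrt m$. By the bounded differences inequality, its error exceeds

$$WG(p)\big(1+\sqrt{2\ln(1/\eta')}\big)/\sqrt m$$

with probability at most $\eta'$.

The procedure works in rounds $J=1,2,\dots$. In round $J$, each estimate uses enough fresh draws to have error at most $\xi=2^{-J}WG(p)$, except with conditional probability $\eta/(4(J+1)2^J)$.

**One round.** Start with $p_0=q$ and $s_0=0$. For $t=0,\dots,J$, take all local quantities at $p_t$ and put $r=1/(t+1)$. Obtain four estimates $\hat\ell$, $\hat B'$, $\hat M(s_t)$ and $\hat M(r)$. Set

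$$\hat\lambda=\|\hat B'-A'(p_t)\|+\xi,\qquad\hat\rho(s)=\|\hat M(s)\|+\xi .$$

Output $[\hat\ell-\xi,\ \hat\ell+\xi+r^2/2]$ and stop if

$$s_t\le r<1/c,\qquad\hat\lambda+r\hat\rho(r)\le re^{-cr},\qquad2\xi+r^2/2\le\varepsilon. \tag{10}$$

Otherwise, let $p_{t+1}$ be the configuration whose moments are $\hat B'$, rescaled to total mass one. Let $\nu$ be the largest ratio between the norms of a functional at $p_{t+1}$ and at $p_t$. Define $s_{t+1}$, using the function $\varphi$ of $p_{t+1}$, by

$$\varphi(s_{t+1})=\nu\big(s_t\hat\rho(s_t)+\xi+\|\hat B'-A'(p_{t+1})\|\big). \tag{11}$$

Abandon the round if $p_{t+1}$ or $s_{t+1}$ is undefined.

**Correctness.** With probability at least $1-\eta$, all estimates in all rounds are accurate. We work on this event.

If $\|q^t-p_t\|\le s_t$, then (2) and Lemma 3 show that the right side of (11) bounds the norm of $A'(q^{t+1})-A'(p_{t+1})$ at $p_{t+1}$. Lemma 2 gives $\|q^{t+1}-p_{t+1}\|\le s_{t+1}$.

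When (10) holds, the exact run has therefore entered the ball of radius $r$ about $p_t$. Since $\hat\lambda>0$ and $re^{-cr}\le\varphi(r)$, Lemma 5 applies, and the output is correct.

**Termination.** Under the assumptions of (b), the population versions of $\ell$, $B'$ and $M(s)$ are continuous in $(p,s)$ by dominated convergence. Lemmas 3 and 5 hold for them with the same proofs. Lemma 5, applied at the limit, shows that $\lambda$ decays geometrically along the population run. Hence at some population iterate $T$, with $r=1/(T+1)$,

$$cr<1,\qquad\lambda+r\rho(r)<re^{-cr},\qquad r^2/2<\varepsilon .$$

The first $T$ steps of a round depend continuously on the estimates and on $\xi$. With exact population values and $\xi=0$, they reproduce the population run with $s_t=0$. So there are a compact set of pairs $(p,s)$, a tolerance and a round $J_0\ge T$, all depending only on $(\mathcal P,q,\varepsilon)$, with the following property. If $W\le2E(1+|x|^4)$ and the sample averages are within the tolerance of their expectations on the compact set, then round $J_0$ satisfies (10) by step $T$.

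The summands are continuous in $(p,s)$ and have an integrable envelope on the compact set. By the uniform law of large numbers, both conditions hold almost surely for all large $n$. The rounds up to $J_0$ use at most $C\ln(2/\eta)$ draws.

Taking $\mathcal P$ to be the empirical distribution in this continuity argument proves termination in (a). □

## 6. Sharpness

We now show that Theorem 2 is attained in the limit of small steps, whatever the shape of the modulus. In this regime, no better bound can be deduced from $\lambda$, $\beta$ and $c$.

### 6.1. Data Attaining the Bound

Let $\bar\lambda>0$, and let $\bar\beta$ be any continuous nondecreasing function on $[0,\infty)$ with $\bar\beta(0)=0$. Put

$$\bar h(y)=\bar\lambda+\bar\beta(y)-y,\qquad\bar H(y)=\int_0^y\bar h,\qquad y_0=0,\quad y_{t+1}=\bar\lambda+\bar\beta(y_t).$$

**Theorem 5.** *There is a sequence of data sets and configurations with $d=1$ and $k=2$, together with scales $\Lambda\to\infty$ and unit vectors $\hat e$, such that the following hold for $\beta=\beta_1$.*

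*(a) $\Lambda\lambda\to\bar\lambda$. Also $\Lambda\beta_1(y/\Lambda)\to\bar\beta(y)$ and $\Lambda\varphi(y/\Lambda)\to y$, locally uniformly.*

*(b) For every $t$, both $\Lambda\|q^t-q\|$ and $\Lambda r_t$ tend to $y_t$. Both $\Lambda^2(\ell(q^t)-\ell(q))$ and $\Lambda^2H(r_t)$ tend to $\bar H(y_t)$.*

*(c) $\frac{d}{dy}\Lambda^2f(q+y\hat e/\Lambda)\to\bar h(y)$, locally uniformly.*

*Proof.* Let $\sigma(z)=1/(1+e^{-z})$. It suffices to treat

$$\bar\beta(y)=w\sum_{i=1}^m\big(\sigma(z_i+\theta y)-\sigma(z_i)\big),\qquad w,\theta>0,\quad z_i<0. \tag{12}$$

Indeed, on a compact interval, any admissible $\bar\beta$ is uniformly approximated by a staircase with steps of small height $w$. Steep sigmoids can replace the steps. A diagonal sequence then gives the general case.

**Construction.** Let $S\to\infty$, and put

$$N=\Big\lceil\frac{S^4}{2\theta w}\Big\rceil,\qquad P=\sum_i\sigma(z_i)-\frac{\bar\lambda}w,\qquad\zeta_i=z_i-\theta w\Big(P-\frac m2\Big).$$

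The data consist of $N$ copies of each of the four points $\pm S\pm1$, together with $m$ middle points $\zeta_i/(2S)$. Thus $n=4N+m$. Define $q$ through its moments:

$$nA'(q)[u]=N\sum_\pm\big(u_1(S\pm1)+u_2(-S\pm1)\big)+Pu_1(0)+(m-P)u_2(0).$$

For large $S$ this is a configuration, whatever the signs of $P$ and $m-P$. Its weights are $\frac12+O(S^{-4})$ and its means are $\pm S+O(S^{-3})$. Its variances are

$$1+\frac{\theta wP}{S^2}+O(S^{-4}),\qquad1+\frac{\theta w(m-P)}{S^2}+O(S^{-4}).$$

Consequently, at the $i$th middle point,

$$q_1-q_2=\zeta_i+\theta w(P-m/2)+o(1)=z_i+o(1).$$

Let $e$ be the functional $u\mapsto u_1(0)-u_2(0)$, and set $\hat e=e/\|e\|$ and $\Lambda=\|e\|/\theta$. The formula for $K_j$ gives $\|e\|^2\sim2S^4$, so $\Lambda^2/n\to w/\theta$.

**The rescaled iteration.** In the Hermite basis, evaluation at a middle point differs from evaluation at $0$ by a functional of norm $O(1)$. At each of the other data points, $|q_1-q_2|\sim2S^2$ and $a_{i12}\sim4S^2=O(\Lambda)$. Their posteriors at $q+v/\Lambda$ are therefore within $e^{-S^2}$ of the hard assignment, for bounded $v$ and large $S$. Uniformly for bounded $v$, it follows that

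$$\Lambda\big(B'(q+v/\Lambda)-A'(q)\big)=w\Big(\sum_i\sigma(z_i+\theta\langle\hat e,v\rangle)-P\Big)\hat e+o(1). \tag{13}$$

The coefficient of $\hat e$ is $\bar\lambda+\bar\beta(\langle\hat e,v\rangle)$, with (12) read on the whole line.

Next, $c$ stays bounded, and (4) gives

$$\|A'(q+u)-A'(q)-u\|\le\big(E(e^u-1-u)^2\big)^{1/2}=O(\|u\|^2)$$

for small $u$. Hence, uniformly for bounded $v$,

$$\Lambda\big(A'(q+v/\Lambda)-A'(q)\big)=v+o(1). \tag{14}$$

**The limits.** Taking $v=0$ in (13) gives $\Lambda\lambda\to\bar\lambda$. Only the middle points contribute to the limit of $\Lambda\beta_1(y/\Lambda)$. For $z<0$ and $y\ge0$ we have $\sigma(z+y)-\sigma(z)\ge\sigma(z)-\sigma(z-y)$, so that limit is (12). Since $c/\Lambda\to0$, this proves (a).

Part (a) gives the limits of $\Lambda r_t$ and $\Lambda^2H(r_t)$. In particular, $\Lambda(q^t-q)$ is bounded for each $t$, by Theorem 2. Equations (2), (13) and (14) then give $\Lambda(q^t-q)=y_t\hat e+o(1)$ by induction.

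Subtracting (14) from (13) gives the gradient of $v\mapsto\Lambda^2f(q+v/\Lambda)$. This proves (c) and, after integration, the rest of (b). □

### 6.2. Consequences

The first corollary shows that Theorem 1 is strictly stronger than trapping by maximal regions, even if those could be found and optimized at no cost.

**Corollary 1.** *There is a sequence of instances on which a ball satisfies Theorem 1 and the ratio of $H(r_*)$ to $\ell_\infty-\ell(q)$ tends to one, while*

$$\inf_{R\ \mathrm{maximal}}\ \frac{\sup_R\ell-\ell(q)}{\ell_\infty-\ell(q)}\to\infty .$$

*Proof.* Take $\bar\lambda=1$ and $\bar\beta(y)=2\max\{y-\frac32,0\}$. Then $\bar h(y)=|y-\frac32|-\frac12$ first changes sign at $y_1=1$. The ball of radius $3/(2\Lambda)$ eventually satisfies Theorem 1. By Theorems 2 and 5, both $\Lambda^2H(r_*)$ and $\Lambda^2(\ell_\infty-\ell(q))$ tend to $1/2$.

However, $\bar H>0$ on $(0,\infty)$, and $\bar H(y)\to\infty$. Fix $Y>0$. By Theorem 5(c) and $\bar h(0)>0$, eventually $f(q+y\hat e/\Lambda)\ge f(q)$ for all $y\in[0,Y]$. By (1), normalizing this segment gives a path of configurations with likelihood at least $\ell(q)$. Such a path cannot leave a maximal region. Every maximal region therefore contains a configuration with gain at least $(\bar H(Y)+o(1))/\Lambda^2$, and $Y$ is arbitrary. □

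The second corollary shows that only the absolute constant in the threshold of Theorem 3 can be improved.

**Corollary 2.** *For each $\gamma_0\in(0,\frac12]$, there is a sequence of instances with $\gamma\to\gamma_0$ and $\delta\le36\gamma^4/\kappa^2$ on which $(\ell_\infty-\ell(q))/\delta\to\infty$.*

*Proof.* In the construction take $m=\theta=1$, $w=(1-\gamma_0)/\sigma'(z_1)$ and $\bar\lambda=\gamma_0^2$. By (8), $\|M\|\to w\sigma'(z_1)=1-\gamma_0$. Also $a\sim4S^2\sim2\sqrt2\,\Lambda$, so $\kappa^2\le(32+o(1))\Lambda^2$.

Let $z_1\to-\infty$ along a diagonal sequence. The limiting modulus is $(1-\gamma_0)(e^y-1)$, so

$$\bar h(y)\ge(\gamma_0-y/2)^2+y^3/12>0 .$$

Thus $y_t\to\infty$ and $\bar H(y_t)\to\infty$, which gives $\Lambda^2(\ell_\infty-\ell(q))\to\infty$. On the other hand, $\bar h$ decreases on $[0,\gamma_0]$, so $\Lambda^2\delta\to\bar H(\gamma_0^2)\le\gamma_0^4$. □

## 7. Conclusion

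An EM run can be certified as trapped without a likelihood barrier. One iteration determines a scalar recursion that bounds the future of the run, and this bound is optimal in the limit of small steps. For nondegenerate local maxima, the certificate is complete, asymptotically exact and obtainable by sampling.

For runs with degenerate limits, Theorem 2 remains valid but may bound only a finite number of iterations. The constant in Theorem 4 depends on the trajectory and is not explicit. We have not measured running times in practice.

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 384–414.

Balakrishnan, S., Wainwright, M. J., & Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45, 77–120.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., & Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.

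Böhning, D., Dietz, E., Schaub, R., Schlattmann, P., & Lindsay, B. G. (1994). The distribution of the likelihood ratio for mixtures of densities from the one-parameter exponential family. *Annals of the Institute of Statistical Mathematics*, 46, 373–388.

Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39, 1–38.

Domingos, P., & Hulten, G. (2001). Learning from infinite data in finite time. *NIPS*.

Jacobson, M. W., & Fessler, J. A. (2007). An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Transactions on Image Processing*, 16, 2411–2422.

Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge University Press.

Kunstner, F., Kumar, R., & Schmidt, M. (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*.

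Mezuman, E., & Weiss, Y. (2016). A tight convex upper bound on the likelihood of a finite mixture. arXiv:1608.05275.

Ortega, J. M. (1968). The Newton–Kantorovich theorem. *American Mathematical Monthly*, 75, 658–660.

Polyanskiy, Y., & Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior. arXiv:2503.20193.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Annals of Statistics*, 11, 95–103.

Zhang, Z., Dai, B. T., & Tung, A. K. H. (2008). Estimating local optimums in EM algorithm over Gaussian mixture model. *ICML*.

Zhao, R., Li, Y., & Sun, Y. (2020). Statistical convergence of the EM algorithm on Gaussian mixture models. *Electronic Journal of Statistics*, 14, 632–660.
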